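# One-Point Derivative-Free Online Optimization with Regret Governed by Squared Variation

Claude

*Autonomous unpublished manuscript*

## Abstract

One-point zeroth-order (ZO) methods for online convex optimization observe a single function value per time step. Zhang, Zhou, Ji and Zavlanos (2020) showed that differencing consecutive values gives regret $O(T^{3/4})$ when the objective changes by a bounded amount in mean square. For bounded objectives in dimension $d$, the best known regret is now $\widetilde O(d^{3/2}\sqrt T)$. Both bounds grow polynomially in $T$, however slowly the objective moves. We give a one-point algorithm with expected regret
$$\widetilde O\big(d^{3/2}\sqrt{Q_T}+d^3B\big).$$
Here $Q_T$ is the sum of the expected squared changes of the objective at the previous query, and $B$ bounds the oscillation of each objective over the feasible set. The algorithm does not know $Q_T$, queries only feasible points, and can be run in polynomial time. The objectives need not be smooth, Lipschitz or uniformly bounded. The bound recovers $\widetilde O(d^{3/2}\sqrt T)$ for bounded objectives, and is polylogarithmic in $T$ when they change by $O(T^{-1/2})$ per step. Its first term is optimal up to $d^{1/6}$ and logarithms. The result extends to stochastic problems whose noise has only a finite variance.

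## 1 Introduction

Zeroth-order online optimization models an agent that can measure the cost of its decisions but cannot differentiate it. At time $t=1,\dots,T$ the agent chooses $x_t$ in a convex set $\mathcal X\subset\mathbb R^d$, pays $f_t(x_t)$, and learns only this number. Its regret is the excess of its total cost over that of the best fixed decision.

The classical method of Flaxman et al. (2005) perturbs a center $\mu_t$ in a random direction $u_t$ and turns the observed value into a gradient estimate. With Gaussian directions and $x_t=\mu_t+\delta u_t$, the estimate is
$$\text{(One-point feedback):}\qquad \frac{u_t}{\delta}\,f_t(x_t).$$
Its variance grows with the size of $f_t$. Zhang et al. (2020) subtract the preceding observation:
$$\text{(Residual feedback):}\qquad \frac{u_t}{\delta}\big(f_t(x_t)-f_{t-1}(x_{t-1})\big).$$
Their main result, Theorem 3.2, concerns convex $L_0$-Lipschitz objectives with $\mathbb E|f_t(x_{t-1})-f_{t-1}(x_{t-1})|^2\le V_f^2$ and an optimum within distance $R$ of the start. It bounds the regret by
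$$O\big((L_0+L_0^{-1}V_f^2)\sqrt{dR}\,T^{3/4}\big).$$
For objectives with values in $[0,1]$, Bakhtiari et al. (2026) have since obtained $\widetilde O(d^{3/2}\sqrt T)$.

Neither bound becomes small as $V_f\to0$. One obstacle is that a residual has two parts. The first comes from the change of the objective. The second comes from querying two different points, and it is present even when the objective is static. We show that the agent can recover the cost of the second part.

**Contributions:** Let $Q_T=\sum_{t\ge2}\mathbb E|f_t(x_{t-1})-f_{t-1}(x_{t-1})|^2$. We prove the regret bound
$$O\big(d^{3/2}\sqrt{Q_T}\,\log^2(dT)+Bd^3\log^4(dT)\big)$$
for an algorithm that is not told $Q_T$ (Theorem 3.4). In the setting of Zhang et al., this is $\widetilde O(d^{3/2}V_f\sqrt T+d^3L_0R)$. For bounded objectives, it replaces $T$ by $Q_T\le T$ in the leading term of the best known bound. We know of no earlier one-point guarantee for general convex objectives that is polylogarithmic in $T$ whenever $Q_T$ is bounded.

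The proof has two parts. The first is a Newton method with a potential function that charges each step only for the square of its feedback. The second is a replay step, which revisits one of the last two queries with a slight preference for the cheaper one. The gain from replay cancels the part of the squared residual that comes from querying different points.

As in the main model of Zhang et al., the objectives are generated independently of the agent, and we bound expected regret. Bakhtiari et al. also allow adaptive adversaries and prove a high-probability bound. We do not extend those two features.

**Related work:** Bubeck et al. (2017) gave the first polynomial-time method with regret $\widetilde O(\mathrm{poly}(d)\sqrt T)$, and Lattimore (2020) bounded the minimax regret by $\widetilde O(d^{5/2}\sqrt T)$. The best known lower bound is $\Omega(d^{4/3}\sqrt T)$ (Rajaraman and Han, 2026).

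Our update belongs to the family of Gaussian Newton methods of Lattimore and György (2023), Fokkema et al. (2024) and Bakhtiari et al. (2026). From them we take the gradient and Hessian estimates, the log-determinant argument and the use of a gauge penalty. Restarting when regret is negative goes back to Hazan and Li (2016) and Bubeck et al. (2017). The adversarial Newton methods above maintain a shrinking focus region. Ours does not, because its potential contains the square root of the accumulated quadratic, which can be controlled at every distance.

For finitely many arms, Wei and Luo (2018) and Bubeck et al. (2019) bounded regret by sums of unsquared changes. The latter paper introduced a bias toward the last arm played, which is the idea behind our replay step. M. Zhang (2026) recently obtained the squared version for finitely many arms, including a restart scheme for unknown variation. Applying that result to a grid of $\mathcal X$ would cost a factor exponential in $d$. The gradient-variation bounds of Chiang et al. (2013) and Yu et al. (2026) use two queries per step, except for linear objectives on boxes.

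## 2 Preliminaries and the Newton Update

This section develops an update rule that accepts general feedback. Section 3 supplies it with residuals. We write $|\cdot|$ for the Euclidean norm, $\mathbb B$ for its unit ball, and $\|w\|_A=\sqrt{w^\top Aw}$. The map $\mathrm{clip}_a$ projects $\mathbb R$ onto $[-a,a]$.

**Definition 2.1 (Oscillation).** For $f:\mathcal X\to\mathbb R$, let $\operatorname{osc}f=\sup_{x,x'\in\mathcal X}|f(x)-f(x')|$.

We study the problem
$$\min_{x\in\mathcal X}\sum_{t=1}^Tf_t(x),\tag{P}$$
where $T\ge4$ and $\mathcal X$ is a convex body with $r\mathbb B\subset\mathcal X\subset\mathbb B$. By John's theorem, an affine change of coordinates achieves $r=1/d$. Such a change affects neither regret nor oscillation.

Our parameters are
$$\Lambda=16\log n,\qquad \theta=\frac{10^{-4}}{\sqrt\Lambda},\qquad \sigma=\frac{\theta}{4d\Lambda},\qquad \Gamma=\frac{d\Lambda}{\sigma^2},\qquad \bar y=\frac1{\sqrt{4d\Gamma}},$$
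where $n\ge2$ is the least integer with $n\ge4\cdot10^5\sqrt d\,\Gamma\,T^9r^{-5}$. Since $\Gamma$ is a constant multiple of $d^3\log^4n$, this integer is bounded by a polynomial in $dT/r$. Hence
$$\Gamma=O\big(d^3\log^4(dT/r)\big).\tag{1}$$
We have not optimized the constants.

The first lemma turns Gaussian derivatives into a lower bound that holds at every point. It is a close relative of the surrogate inequalities of Lattimore and György (2023) and Bakhtiari et al. (2026).

**Lemma 2.2 (Lower model).** Let $\varphi:\mathbb R^d\to\mathbb R$ be convex and $G$-Lipschitz. For $u\sim\mathcal N(0,I)$, put $g=\mathbb E[\varphi(u)u]$ and $H=\mathbb E[\varphi(u)(uu^\top-I)]$. Then $H\succeq0$. Moreover, if $w\in\mathbb R^d$ and $\lambda\in[0,1/2]$ satisfy $\lambda|w|\le1/(2\sqrt\Lambda)$, then
$$\varphi(w)\ge\mathbb E\varphi(u)+\langle g,w\rangle+\frac\lambda4w^\top Hw-2\operatorname{tr}H-n^{-4}G(|w|+d).$$

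Appendix A gives the proof.

A *state* consists of a positive definite matrix $A$ indexed by $0,\dots,d$, an affine function $\ell$ on $\mathbb R^d$, and a number $S\ge0$. The *initial state* is $(A,\ell,S)=(I,0,0)$. Write $\tilde z=(1,z)$, and let $P$ be the lower right $d\times d$ block of $A$. Define
$$N(z)=\|\tilde z\|_A,\qquad \Psi=\operatorname{tr}(\Omega A^{-1}),\qquad \Omega=\operatorname{diag}(1,\tfrac1d,\dots,\tfrac1d).$$
Let $\mu$ and $m$ be the minimizer and the minimum of $\ell+N^2/2$ over $\mathbb R^d$, so that
$$\ell(z)+\tfrac12N(z)^2=m+\tfrac12\|z-\mu\|_P^2.\tag{2}$$
Let $J$ be the $d\times(d+1)$ matrix with $J\tilde z=P^{1/2}(z-\mu)$. The state proposes the point
$$X(u)=\mu+\sigma P^{-1/2}u,\qquad u\sim\mathcal N(0,I).$$
Given $u$, a feedback value $y$ and a number $\tau>0$, the next state is
$$\text{(Newton update):}\qquad\begin{aligned}\ell^+(z)&=\ell(z)+\frac y\sigma\langle u,J\tilde z\rangle,\\ A^+&=A+J^\top DJ,\qquad D=\frac{\theta y}\sigma(uu^\top-I),\\ S^+&=S+\Gamma y^2+\tau.\end{aligned}\tag{3}$$
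Call a state *regular* if
$$N(\mu)\le8,\qquad\Psi\le25,\qquad S\le1.$$
Whenever an update produces an irregular state, we reset to the initial state. A superscript $+$ always refers to the state after the update and before any reset.

**Definition 2.3 (Admissible feedback).** Fix a regular state and $\tau\in[1/n,1/4]$. A random pair $(u,y)$ is *admissible* if $u\sim\mathcal N(0,I)$, $|y|\le\bar y$, and $y=0$ whenever $|u|^2>d\Lambda$. It *represents* a convex $n$-Lipschitz function $\phi:\mathbb R^d\to\mathbb R$ if, for some constant $c$,
$$\big\|\,\mathbb E[y\mid u]-\phi(X(u))-c\,\big\|_{L^2}\le\frac\sigma{200}\big(\Gamma\,\mathbb Ey^2+\tau\big).$$

The tolerance grows with the second moment of $y$. This will let us clip large residuals.

For the analysis, fix $x^*\in\mathcal X$. Let $\mathcal Z$ consist of the $2d$ points $(1-3/T)x^*\pm(r/T)b_k$, where $b_1,\dots,b_d$ is the standard basis. Note that $\mathcal Z\subset(1-2/T)\mathcal X$. Write $\phi(\mathcal Z)$ for the average of a function $\phi$ over $\mathcal Z$. The potential of a state is
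$$U=\ell(\mathcal Z)-m+(14-S)N(\mathcal Z)-\frac{\log\det P}{2d\Lambda}+\Psi+25S.$$

**Lemma 2.4 (Resets).** The initial state has $U\le22$. After an admissible update of a regular state, $A^+\succ0$ and $U^+\ge-1$. If the new state is irregular, then $U^+\ge24$, so the reset lowers the potential.

**Lemma 2.5 (Second moment).** If the state is regular and the feedback is admissible and represents $\phi$, then
$$\mathbb E\phi(X(u))-\phi(\mathcal Z)\le\mathbb E[U-U^+]+32\big(\Gamma\,\mathbb Ey^2+\tau\big).$$

These lemmas are proved in Appendices B and C. Together they bound regret by a constant plus a multiple of the accumulated squared feedback and of the small terms $\tau$.

## 3 ZO with Residual Feedback and Replay for Convex Online Optimization

We now solve (P). Regret is charged at the points actually queried:
$$R_T=\mathbb E\Big[\sum_{t=1}^Tf_t(x_t)-\inf_{x\in\mathcal X}\sum_{t=1}^Tf_t(x)\Big].$$

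**Assumption 3.1 (Bounded oscillation).** The possibly random sequence $(f_t)$ is generated independently of the agent. Each $f_t:\mathcal X\to\mathbb R$ is convex, and $\operatorname{osc}f_t\le B$ for a known $B>0$.

The assumption bounds neither $|f_t|$ nor $|f_t-f_{t-1}|$. For example, it allows a fixed convex function plus a Gaussian random walk. We measure non-stationarity by
$$Q_T=\sum_{t=2}^T\mathbb E\big|f_t(x_{t-1})-f_{t-1}(x_{t-1})\big|^2.$$
Each summand is the quantity that Assumption 3.1 of Zhang et al. (2020) bounds by $V_f^2$. As there, it is evaluated at the queries of the algorithm being run. It is always at most $\mathbb E\|f_t-f_{t-1}\|_\infty^2$.

Dividing the observations by $B$, we take $B=1$ in the algorithm and in the proofs of the upper bounds. Let $\pi(x)=\inf\{a>0:x\in a\mathcal X\}$ be the gauge of $\mathcal X$, and put
$$\mathcal X_1=(1-\tfrac1T)\mathcal X,\qquad v(x)=\gamma\big(\pi(x)-1+\tfrac2T\big)_+,\qquad \gamma=\frac r{3000\sqrt d\,\Gamma},\qquad p_0=\frac{r^4}{T^8}.$$
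Let $\Pi(x)=x$ for $x\in\mathcal X_1$, and $\Pi(x)=0$ otherwise. Let $p=\mathbb P(X(u)\notin\mathcal X_1)$, which depends only on the current state and on $\mathcal X$.

**Algorithm 1.** Start from the initial state, with $\eta=1/(3600\Gamma)$ and $\widehat Q=0$. Do the following for each block of three consecutive time steps.

1. **Feasibility.** While $p>p_0$, draw $u\sim\mathcal N(0,I)$ and apply (3) with $y=v(X(u))\mathbf 1\{|u|^2\le d\Lambda\}$ and $\tau=1/n$. These updates use no queries and no time steps.
2. **Exploration.** Independently draw standard Gaussian vectors $u_1,u_2,u_3$ and a uniform index $i\in\{1,2,3\}$. Put $x^{(k)}=\Pi(X(u_k))$. Query $x^{(1)}$ and then $x^{(2)}$, and observe $Y_1$ and $Y_2$.
3. **Replay.** If $i=3$, query $x^{(3)}$. Otherwise query $x^{(j)}$, where $j\in\{1,2\}$ is drawn with
$$\mathbb P(j=1)=\tfrac12-\alpha\,\mathrm{clip}_1(Y_1-Y_2),\qquad\alpha=900\,\Gamma\eta\le\tfrac14.$$
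Call the observed value $Y_3$.
4. **Residual update.** Let $i'=1$ if $i=2$, and $i'=2$ otherwise. Apply (3) with $u=u_i$, $\tau=1/T$ and
$$y=\mathrm{clip}_{\bar y}\big(\eta(Y_i-Y_{i'})\big)\,\mathbf 1\{|u_i|^2\le d\Lambda\}.$$
5. **Step size.** Put $q=\min\{(Y_3-Y_j)^2,(\bar y/\eta)^2\}$ if $i\ne3$, and $q=0$ otherwise. Add $q$ to $\widehat Q$. If $\widehat Q\ge1/(\Gamma\eta^2)$, halve $\eta$, set $\widehat Q=0$, and return to the initial state.

Every update is followed by a reset if the state is irregular. Such resets leave $\eta$ and $\widehat Q$ unchanged. In the at most two leftover time steps, query $0$.

In the next two lemmas, expectations are conditional on the objectives and on the past. The first shows that enforcing feasibility lowers the potential in expectation.

**Lemma 3.2 (Feasibility).** An update of the kind in Step 1, made from a regular state with $p\ge p_0/2$, satisfies $\mathbb E[U-U^+]\ge1/n$.

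The second shows that, thanks to replay, a block is charged only for the change of the objective.

**Lemma 3.3 (One block).** Suppose Steps 2–4 occupy times $t+1,t+2,t+3$ and start from a regular state with $p\le p_0$. Then $\mathbb E[U-U^+]\ge-18$, and
$$\mathbb E\sum_{k=1}^3\big(f_{t+k}(x_{t+k})-f_{t+k}(\mathcal Z)\big)\le\frac3\eta\mathbb E[U-U^+]+\frac{99}{\eta T}+5400\,\Gamma\eta\,\mathbb Eq,\tag{4}$$
$$\mathbb Eq\le\frac32\sum_{k=1}^2\mathbb E\big|f_{t+k+1}(x_{t+k})-f_{t+k}(x_{t+k})\big|^2.\tag{5}$$

The proofs are in Appendices D and E. Summing these inequalities gives the main result.

**Theorem 3.4 (Regret for convex $f_t$).** Under Assumption 3.1, Algorithm 1 terminates almost surely and queries only points of $\mathcal X$. For a universal constant $C$,
$$R_T\le C\Big(d^{3/2}\sqrt{Q_T}\,\log^2\frac{dT}r+Bd^3\log^4\frac{dT}r\Big).$$
In particular, $R_T=\widetilde O(d^{3/2}\sqrt{Q_T}+d^3B)$ on every convex body.

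Appendix F gives the proof. Two special cases allow a direct comparison with earlier bounds.

**Corollary 3.5 (Lipschitz or bounded $f_t$).** Let the objectives be convex and independent of the agent.

(a) Suppose they are $L_0$-Lipschitz on a closed convex set, and a minimizer of their sum lies within distance $R$ of a known feasible point $x_0$. If each summand of $Q_T$ is at most $V_f^2$, then
$$R_T=O\big(d^{3/2}V_f\sqrt T\log^2(dT)+d^3L_0R\log^4(dT)\big).$$

(b) If they map a convex body to $[0,1]$, then $R_T=O\big(d^{3/2}\sqrt T\log^2(dT)\big)$.

*Proof.* For (a), intersect the feasible set with $x_0+R\mathbb B$, work in its affine hull, and take $B=2L_0R$. For (b), use $Q_T\le T$, the trivial bound $R_T\le T$, and $\min\{T,\Gamma\}\le\sqrt{\Gamma T}$. ∎

Part (a) improves the $T^{3/4}$ rate of Zhang et al. (2020, Theorem 3.2), and also their $T^{2/3}$ rate for smooth objectives. If $L_0$, $R$ and $V_f$ are of order one, it is smaller than their Lipschitz bound once $T$ exceeds $d^4$ times logarithmic factors. Its $\sqrt T$ term does not involve $L_0$ or $R$.

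Part (b) matches the rate of Bakhtiari et al. (2026), and Theorem 3.4 goes below that rate for slowly varying objectives. For example, suppose $\|f_t-f_{t-1}\|_\infty\le T^{-a}$ with $0<a\le1/2$. The total drift can be as large as $T^{1-a}$, yet the regret is $\widetilde O(d^{3/2}T^{1/2-a}+d^3)$.

The dependence on $Q_T$ cannot be improved beyond logarithms. This follows by rescaling the lower bound of Rajaraman and Han (2026), as shown in Appendix G.

**Proposition 3.6 (Lower bound).** There are universal constants $c,C>0$ with the following property. Let $d\ge C$, $T\ge Cd^{10/3}$ and $0<Q\le B^2(T-1)/2$. For every algorithm on $\mathbb B$, some sequence satisfying Assumption 3.1 has $Q_T=Q$ and $R_T\ge cd^{4/3}\sqrt Q$.

**Remark 3.7 (Computation).** The test in Step 1 can be carried out by sampling, which adds at most $2B$ to the bound. The algorithm then uses polynomially many real arithmetic operations, Gaussian samples and evaluations of $\pi$, in terms of $d$, $T$ and $1/r$. Appendix F proves this. The polynomial has high degree, and we make no claim of practical efficiency.

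## 4 ZO with Residual Feedback and Replay for Stochastic Online Optimization

Suppose now that the agent observes $F_t(x_t;\xi_t)$, where $\mathbb E_{\xi_t}F_t(x;\xi_t)=f_t(x)$. Regret is still measured with $f_t$.

**Assumption 4.1 (Bounded stochastic oscillation).** The jointly measurable functions $(F_t)$ are generated independently of the agent. The samples $\xi_t$ are independent of each other, of $(F_t)$, and of the agent's randomness. Each $f_t$ is convex, and $\operatorname{osc}F_t(\cdot;\xi)\le B$ for all $t$ and $\xi$.

The sampled functions need not be convex. Additive noise does not affect their oscillation. Define
$$Q_{T,\xi}=\sum_{t=2}^T\mathbb E\big|F_t(x_{t-1};\xi_t)-F_{t-1}(x_{t-1};\xi_{t-1})\big|^2.$$

**Theorem 4.2 (Regret for stochastic problems).** Under Assumption 4.1, Theorem 3.4 holds with $Q_{T,\xi}$ in place of $Q_T$.

Appendices E and F are written in this model, which contains that of Section 3. As an example, take a fixed objective with independent, centered, additive noise of unknown variances $\nu_t^2$. The regret is then $\widetilde O\big(d^{3/2}(\sum_t\nu_t^2)^{1/2}+d^3B\big)$, with no assumption on higher moments.

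## 5 Conclusion

With one query per step, the regret of online convex optimization can be bounded by the square root of the accumulated squared change of the objective, plus a term polylogarithmic in the horizon. The leading term has the best dimension dependence known for the worst case. The gap between $d^{4/3}$ and $d^{3/2}$ remains open. We also leave open the optimal additive term and the extension to adaptive adversaries.

## References

- A. Bakhtiari, K. Jamieson, T. Lattimore, L. Ratliff. Adversarial bandit convex optimization with $d^{3/2}\sqrt n$ regret. arXiv:2611.33531, 2026.
- S. Bubeck, Y. T. Lee, R. Eldan. Kernel-based methods for bandit convex optimization. STOC, 2017.
- S. Bubeck, Y. Li, H. Luo, C.-Y. Wei. Improved path-length regret bounds for bandits. COLT, 2019.
- C.-K. Chiang, C.-J. Lee, C.-J. Lu. Beating bandits in gradually evolving worlds. COLT, 2013.
- A. Flaxman, A. Kalai, H. B. McMahan. Online convex optimization in the bandit setting: gradient descent without a gradient. SODA, 2005.
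- H. Fokkema, D. van der Hoeven, T. Lattimore, J. Mayo. Online Newton method for bandit convex optimisation. COLT, 2024. arXiv:2406.06506.
- R. Hamilton. A matrix Harnack estimate for the heat equation. Communications in Analysis and Geometry, 1993.
- E. Hazan, Y. Li. An optimal algorithm for bandit convex optimization. arXiv preprint, 2016.
- T. Lattimore. Improved regret for zeroth-order adversarial bandit convex optimisation. arXiv:2006.00475, 2020.
- T. Lattimore, A. György. A second-order method for stochastic bandit convex optimisation. COLT, 2023.
- N. Rajaraman, Y. Han. The price of hidden curvature: improved lower bounds for bandit convex optimization. arXiv:2607.18652, 2026.
- C.-Y. Wei, H. Luo. More adaptive algorithms for adversarial bandits. COLT, 2018.
- H. Yu, Y.-H. Yan, P. Zhao. Improved dimension dependence for bandit convex optimization with gradient variations. arXiv:2602.04761, 2026.
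- M. Zhang. Toward optimal second-order path-length guarantee for adversarial multi-armed bandits. arXiv:2608.15996, 2026.
- Y. Zhang, Y. Zhou, K. Ji, M. M. Zavlanos. Boosting one-point derivative-free online optimization via residual feedback. arXiv:2010.07378, 2020.

# Appendix

Throughout, $\epsilon=n^{-4}=e^{-\Lambda/4}$. We freely use $\Lambda\ge16$, $\sigma\le1/(40000d)$ and $n\ge1000dT/r$.

If $M\succeq0$ has trace one, diagonalization and Jensen's inequality give $\mathbb Ee^{u^\top Mu/4}\le\sqrt2$. Hence $\mathbb P(u^\top Mu>a)\le\sqrt2e^{-a/4}$. It follows that, for every $M\succeq0$,
$$\mathbb P(|u|^2>d\Lambda)\le\sqrt2\,\epsilon,\qquad\mathbb E\big(u^\top Mu-\Lambda\operatorname{tr}M\big)_+\le6\epsilon\operatorname{tr}M.\tag{6}$$

## A Proof of Lemma 2.2

We may assume $G>0$. The function $h(x)=\mathbb E\varphi(u+x)$ is smooth and convex, with $\nabla h(0)=g$ and $\nabla^2h(0)=H\succeq0$.

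We first show that its Hessian changes slowly. The argument is a Euclidean form of the gradient estimate of Hamilton (1993). For a unit vector $e$, put
$$\kappa(x)=e^\top\nabla^2h(x)e+\epsilon G=\mathbb E\big[\partial_e\varphi(u+x)\langle u,e\rangle\big]+\epsilon G.$$
Then $\epsilon G\le\kappa\le(1+\epsilon)G$.

By convexity, the distributional derivative $\partial_e^2\varphi$ is a nonnegative measure. So $\kappa$ is the Gaussian convolution of the nonnegative measure $\partial_e^2\varphi+\epsilon G\,\mathrm{Leb}$. Therefore $\log\kappa(x)+|x|^2/2$ is the logarithm of a Laplace transform, and is convex. With $b=\nabla\log\kappa(x)$, its tangent inequality gives
$$\log\kappa(x+b)\ge\log\kappa(x)+|b|^2/2.$$
Thus $|b|^2\le2\log(1+1/\epsilon)\le\Lambda$ at every $x$. For $|x|\le1/(2\sqrt\Lambda)$, we obtain $\kappa(x)/\kappa(0)\in[1/2,2]$. Since $e$ was arbitrary,
$$\tfrac12H-\epsilon GI\preceq\nabla^2h(x)\preceq2H+\epsilon GI.\tag{7}$$

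Now apply the subgradient inequality at $u+\lambda w$, take expectations, and integrate by parts:
$$\begin{aligned}\varphi(w)&\ge\mathbb E\big[\varphi(u+\lambda w)+\langle\nabla\varphi(u+\lambda w),(1-\lambda)w-u\rangle\big]\\&=h(\lambda w)+(1-\lambda)\langle\nabla h(\lambda w),w\rangle-\operatorname{tr}\nabla^2h(\lambda w)\\&\ge h(0)+\langle g,w\rangle+\frac12\int_0^\lambda w^\top\nabla^2h(aw)\,w\,da-\operatorname{tr}\nabla^2h(\lambda w).\end{aligned}$$
The last line uses convexity of $h$ and $1-\lambda\ge1/2$. Substituting (7) and using $\lambda|w|\le1$ proves the lemma. ∎

## B Proof of Lemma 2.4

**Regular states.** The condition $\Psi\le25$ gives $(A^{-1})_{00}\le25$ and $A\succeq I/(25d)$. For $w\in\mathbb R^{d+1}$, Cauchy–Schwarz then gives $|w_0|\le5\|w\|_A$. Consequently,
$$|Jw|=\|w-w_0\tilde\mu\|_A\le\|w\|_A+|w_0|N(\mu)\le41\|w\|_A.$$
Every regular state therefore satisfies
$$N\ge\tfrac15,\qquad J^\top J\preceq41^2A,\qquad\|P^{-1/2}\|_{\rm op}\le5\sqrt d,\qquad|\mu|\le40\sqrt d.\tag{8}$$
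In particular, $|X(u)|\le40\sqrt d+|u|/\sqrt{d\Lambda}$. Hence
$$|X(u)|\le41\sqrt d\ \text{ if }|u|^2\le d\Lambda,\qquad\big(\mathbb E|X(u)|^4\big)^{1/4}\le41\sqrt d.\tag{9}$$

**Size of an update.** Put $s=\Gamma y^2=d\Lambda y^2/\sigma^2$, so that $s\le1/(4d)$. When $|u|^2\le d\Lambda$,
$$\|uu^\top-I\|_F^2=(|u|^2-1)^2+d-1\le(d\Lambda)^2.$$
Otherwise $D=0$. Together with (8), this gives
$$\|D\|_F^2\le\theta^2d\Lambda s\le(5\cdot10^{-5})^2,\qquad0.9A\preceq A^+\preceq1.1A.\tag{10}$$
Also $P^+=P^{1/2}(I+D)P^{1/2}$. In the variable $\zeta=J\tilde z$, equations (2) and (3) give
$$\ell^+(z)+\tfrac12N^+(z)^2=m+\frac y\sigma\langle u,\zeta\rangle+\tfrac12\zeta^\top(I+D)\zeta.$$
Minimizing over $\zeta$ yields
$$2(m-m^+)=\|\mu^+-\mu\|_{P^+}^2=\frac{y^2}{\sigma^2}u^\top(I+D)^{-1}u\le2s.\tag{11}$$
Thus $N^+(\mu^+)\le8\sqrt{1.1}+1\le10$. We also have $S^+\le2$.

**Lower bound on the potential.** Consider any state with $N(\mu)\le10$ and $S\le2$. Since $\|z-\mu\|_P=\|\tilde z-\tilde\mu\|_A$, equation (2) implies
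$$\ell(z)-m=\tfrac12N(\mu)^2-\tilde\mu^\top A\tilde z\ge\tfrac12N(\mu)^2-10N(z).$$
The triangle inequality, the AM–GM inequality and Hadamard's inequality give
$$N(\mathcal Z)\ge\frac r{Td}\sum_{k=1}^d\sqrt{P_{kk}}\ge\frac rT(\det P)^{1/(2d)}.$$
Hence
$$\frac{\log\det P}{2d\Lambda}\le\frac{\log(T/r)+\log N(\mathcal Z)}\Lambda\le1+N(\mathcal Z).$$
Since $14-S\ge12$, we conclude that
$$U\ge\tfrac12N(\mu)^2+\Psi+25S-1.$$
This applies to the updated state. The right side is at least $-1$, and it is at least $24$ if the state is irregular.

Finally, $\mathcal Z\subset\mathbb B$, so the initial state has $U\le-\tfrac12+14\sqrt2+2\le22$. ∎

## C Proof of Lemma 2.5

Put $s=\Gamma y^2$, $\Delta=\mathbb Es+\tau$ and $\beta=\sigma\Delta/200$. By (8), the function $\varphi(u)=\phi(X(u))$ is $G$-Lipschitz with $G=5\sqrt d\,\sigma n$. Since $\tau\ge1/n$, we have $\epsilon G\le\beta$.

Let $g$ and $H$ be as in Lemma 2.2, and put $\hat g=\mathbb E[yu]$ and $\hat H=\mathbb E[y(uu^\top-I)]$. For symmetric $Z$, the variance of $u^\top Zu$ is $2\|Z\|_F^2$. Definition 2.3 and Cauchy–Schwarz therefore give
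$$|\hat g-g|\le\beta,\qquad\|\hat H-H\|_F\le\sqrt2\,\beta.\tag{12}$$
Note that $\mathbb ED=(\theta/\sigma)\hat H$. We bound the change of each part of $U$.

**The terms involving the comparator.** Fix $z\in\mathcal Z$, and put
$$w=\frac{J\tilde z}\sigma,\qquad\lambda=\frac{2(14-S)\theta\sigma}{N(z)}.$$
Then $\varphi(w)=\phi(z)$. By (8),
$$|w|\le\frac{41N(z)}\sigma,\qquad\lambda\le140\,\theta\sigma\le\frac12,\qquad\lambda|w|\le1148\,\theta\le\frac1{2\sqrt\Lambda}.$$
So Lemma 2.2 applies to $w$ and $\lambda$.

Concavity of the square root gives
$$N^+(z)-N(z)\le\frac{\sigma^2w^\top Dw}{2N(z)},$$
whatever the sign of $w^\top Dw$. By (10), $N^+(z)\ge0.9N(z)$.

Let $K=\ell(z)+(14-S)N(z)$. Its increment is
$$K^+-K=y\langle u,w\rangle+(14-S)\big(N^+(z)-N(z)\big)-(s+\tau)N^+(z).$$
Taking expectations, and then using (12) and Lemma 2.2, we get
$$\begin{aligned}\mathbb E[K^+-K]&\le\langle\hat g,w\rangle+\tfrac\lambda4w^\top\hat Hw-0.9\Delta N(z)\\&\le\langle g,w\rangle+\tfrac\lambda4w^\top Hw+2\beta|w|-0.9\Delta N(z)\\&\le\phi(z)-\mathbb E\phi(X(u))+2\operatorname{tr}H+\beta d+3\beta|w|-0.9\Delta N(z).\end{aligned}$$
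Here $3\beta|w|\le\frac{123}{200}\Delta N(z)$ and $\beta d\le\Delta$. Thus
$$\mathbb E[K^+-K]\le\phi(z)-\mathbb E\phi(X(u))+2\operatorname{tr}H+\Delta.\tag{13}$$

**The determinant.** By (10), $\log\det(I+D)\ge\operatorname{tr}D-\|D\|_F^2$. Since $\theta/\sigma=4d\Lambda$,
$$\begin{aligned}-\frac{\mathbb E[\log\det P^+-\log\det P]}{2d\Lambda}&\le-2\operatorname{tr}\hat H+\tfrac12\theta^2\mathbb Es\\&\le-2\operatorname{tr}H+2\sqrt{2d}\,\beta+\tfrac12\theta^2\mathbb Es\\&\le-2\operatorname{tr}H+\Delta.\end{aligned}\tag{14}$$

**The inverse trace.** Put $M=JA^{-1}\Omega A^{-1}J^\top\succeq0$. By (8), $\operatorname{tr}M\le25\cdot41^2$ and $JA^{-1}J^\top\preceq41^2I$. The matrix $Z=A^{-1/2}J^\top DJA^{-1/2}$ has norm at most $0.1$, so $(I+Z)^{-1}\preceq I-Z+2Z^2$. It follows that
$$\Psi^+-\Psi\le-\operatorname{tr}(DM)+2\cdot41^2\operatorname{tr}(D^2M).$$
For the first term, $H\succeq0$ and (12) give
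$$-\mathbb E\operatorname{tr}(DM)\le\sqrt2\,(\theta/\sigma)\beta\operatorname{tr}M\le\Delta.$$
For the second, $(uu^\top-I)^2\preceq|u|^2uu^\top+I$ gives $\operatorname{tr}(D^2M)\le\theta^2s(u^\top Mu+\operatorname{tr}M)$. By (6) and $s\le1$,
$$\mathbb E\operatorname{tr}(D^2M)\le\theta^2\big((\Lambda+1)\mathbb Es+6\epsilon\big)\operatorname{tr}M\le2\cdot10^{-8}\Delta\operatorname{tr}M.$$
Since $100\cdot41^4\cdot10^{-8}<3$, we obtain
$$\mathbb E[\Psi^+-\Psi]\le4\Delta.\tag{15}$$

**The sum.** By (11), $\mathbb E[m-m^+]\le\Delta$. Also $25\,\mathbb E[S^+-S]=25\Delta$. Add these to (14), (15) and the average of (13) over $\mathcal Z$. The traces of $H$ cancel, leaving
$$\mathbb E[U^+-U]\le\phi(\mathcal Z)-\mathbb E\phi(X(u))+32\Delta.\qquad∎$$

## D Proof of Lemma 3.2

The function $v$ is convex and $(\gamma/r)$-Lipschitz, and $0\le v(x)\le\gamma|x|/r$. It vanishes on $\mathcal Z$ and is at least $\gamma/T$ outside $\mathcal X_1$.

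By (9), $0\le y\le1/(64\Gamma)\le\bar y$, so the feedback is admissible. By Hölder's inequality, (6) and (9),
$$\|y-v(X(u))\|_{L^2}\le\frac{(\sqrt2\,\epsilon)^{1/4}}{64\Gamma}\le\frac\sigma{200n}.$$
Thus the feedback represents $v$.

Since $32\Gamma y^2\le v(X(u))/2$, Lemma 2.5 gives
$$\mathbb E[U-U^+]\ge\frac12\mathbb Ev(X(u))-\frac{32}n\ge\frac{\gamma p_0}{4T}-\frac{32}n\ge\frac1n.$$
The last inequality follows from the choice of $n$. ∎

## E Proof of Lemma 3.3

We work under Assumption 4.1 and prove (5) with the sampled functions on its right side. Relabel the times of the block as $1,2,3$, and abbreviate $F_k=F_k(\cdot;\xi_k)$. Let $\rho$ be the common law of $x^{(1)},x^{(2)},x^{(3)}$, and write $\rho(f)=\int f\,d\rho$. We use $\eta\le1/\Gamma=\sigma^2/(d\Lambda)$ and $W:=\bar y/\eta\ge4$.

**Extending the objectives.** For $x\in\mathcal X_1$, the ball $x+(r/T)\mathbb B$ lies in $\mathcal X$. Since $\operatorname{osc}f_k\le1$, every subgradient of $f_k$ at $x$ has norm at most $T/r$. Let $\bar f_k$ be the supremum of the supporting affine functions of $f_k$ at points of $\mathcal X_1$. It is convex and $(T/r)$-Lipschitz on $\mathbb R^d$, and it equals $f_k$ on $\mathcal X_1$. By Hölder's inequality, (9) and $p\le p_0$,
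$$\eta\big\|\bar f_k(X(u))-f_k(\Pi(X(u)))\big\|_{L^2}\le\eta\,\frac Tr\,41\sqrt d\,p_0^{1/4}\le\frac\sigma{400T}.\tag{16}$$

**The residual represents $\eta\bar f_i$.** Condition on $i$. The feedback is admissible by construction. The random function $\psi=\eta(F_i-Y_{i'})$ is independent of $u_i$ and has oscillation at most $\eta$. With the 1-Lipschitz function $\chi(a)=a-\mathrm{clip}_{\bar y}(a)$, write
$$y=\psi(x^{(i)})-\chi\big(\psi(x^{(i)})\big)-\mathrm{clip}_{\bar y}\big(\psi(x^{(i)})\big)\mathbf 1\{|u_i|^2>d\Lambda\}.$$

Given $u_i$, the first term has mean $\eta f_i(x^{(i)})$ plus a constant. By (6), the third term has $L^2$ norm at most $\bar y(\sqrt2\epsilon)^{1/2}\le\sigma/(400T)$.

For the second term, consider the event $\mathcal A=\{|\psi(0)|>\bar y-\eta\}$, which is independent of $u_i$. Outside $\mathcal A$, the function $\chi\circ\psi$ vanishes on $\mathcal X$. Hence
$$\big|\chi(\psi(x^{(i)}))-\chi(\psi(0))\big|\le\eta\mathbf 1_{\mathcal A}.$$
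Given $u_i$, the mean of the second term is therefore within $\eta\,\mathbb P(\mathcal A)$ of a constant.

On $\mathcal A\cap\{|u_i|^2\le d\Lambda\}$, we have $|y|\ge\bar y-2\eta\ge\bar y/2$. This event has probability at least $\mathbb P(\mathcal A)/2$, so $\Gamma\mathbb Ey^2\ge\mathbb P(\mathcal A)/(32d)$. Thus
$$\eta\,\mathbb P(\mathcal A)\le32d\eta\,\Gamma\mathbb Ey^2\le\frac\sigma{200}\Gamma\mathbb Ey^2.$$

Together with (16), these estimates verify Definition 2.3 for $\phi=\eta\bar f_i$ and $\tau=1/T$. Apply Lemma 2.5, use (16) once more, and average over $i$:
$$\frac\eta3\sum_{k=1}^3\big(\rho(f_k)-f_k(\mathcal Z)\big)\le\mathbb E[U-U^+]+32\Gamma\mathbb Ey^2+\frac{33}T.\tag{17}$$
The left side is at least $-1$, while $\Gamma y^2\le1/4$ and $T\ge4$. This proves $\mathbb E[U-U^+]\ge-18$.

**Splitting the residual.** Put $\mathrm{sq}(a)=\min\{a^2,W^2\}$. Since $\min\{|a|,W\}$ is subadditive, $\mathrm{sq}(a_1+\dots+a_l)\le l\sum_k\mathrm{sq}(a_k)$. Define
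$$\delta=F_3(x^{(1)})-F_3(x^{(2)}),\qquad e_k=F_3(x^{(k)})-F_k(x^{(k)}),\qquad\mathcal E=\mathrm{sq}(e_1)+\mathrm{sq}(e_2).$$
Then $|\delta|\le1$ and $Y_1-Y_2=\delta-e_1+e_2$. When $i=3$, the residual is
$$Y_3-Y_2=\big(F_3(x^{(3)})-F_3(x^{(2)})\big)+e_2,$$
and the term in parentheses has the same law as $\delta$. The index $i$ is independent of all these variables, so
$$\mathbb Ey^2\le3\eta^2\big(\mathbb E\delta^2+\mathbb E\mathcal E\big).\tag{18}$$

**The gain from replay.** Let $c=\mathrm{clip}_1(Y_1-Y_2)$. Since $|\delta|\le1$, we have $|c-\delta|\le\min\{|e_1-e_2|,2\}$, and so $(c-\delta)^2\le2\mathcal E$. Therefore
$$c\delta\ge\tfrac12\delta^2-\tfrac12(c-\delta)^2\ge\tfrac12\delta^2-\mathcal E.$$
The third query is independent of $\xi_3$, and it is a replay with probability $2/3$. By the rule for drawing $j$,
$$\mathbb Ef_3(x_3)=\mathbb EF_3(x_3)=\rho(f_3)-\tfrac23\alpha\,\mathbb E[c\delta]\le\rho(f_3)-300\Gamma\eta\,\mathbb E\delta^2+600\Gamma\eta\,\mathbb E\mathcal E.\tag{19}$$
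The first two queries have law $\rho$. Combining (17), (18) and (19), the left side of (4) is at most
$$\frac3\eta\mathbb E[U-U^+]+\frac{99}{\eta T}+(288-300)\Gamma\eta\,\mathbb E\delta^2+888\,\Gamma\eta\,\mathbb E\mathcal E.\tag{20}$$
The coefficient of $\mathbb E\delta^2$ is negative, so we drop that term.

**The observed variation.** If $i\ne3$, then $q=\mathrm{sq}(e_j)$. Given all the $u_k$ and $\xi_k$, each of the events $\{i\ne3,j=1\}$ and $\{i\ne3,j=2\}$ has probability in $[1/6,1/2]$. Hence
$$\tfrac16\mathbb E\mathcal E\le\mathbb Eq\le\tfrac12\mathbb E[e_1^2+e_2^2].$$
The first inequality and (20) prove (4).

For (5), put $V_k=\mathbb E|(F_{k+1}-F_k)(x^{(k)})|^2$ for $k=1,2$. Then $\mathbb Ee_2^2=V_2$, and
$$e_1=(F_3-F_2)(x^{(1)})+(F_2-F_1)(x^{(1)}).$$
The points $x^{(1)}$ and $x^{(2)}$ have the same law and are independent of $F_1,F_2,F_3$. Thus $\mathbb Ee_1^2\le2V_2+2V_1$, which gives $\mathbb Eq\le\frac32(V_1+V_2)$. ∎

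## F Proof of Theorems 3.4 and 4.2

It suffices to prove Theorem 4.2. Condition on the functions $(F_t)$, but not on the samples $(\xi_t)$, and fix $x^*\in\mathcal X$.

Number all updates, from Steps 1 and 4 together, by $k=1,2,\dots$. Let $U_k$ and $U_k^+$ be the potentials before and after update $k$. Let $\eta_k$ be the step size then in force. A *phase* is a maximal run of updates with the same step size. There are at most $T/3$ phases.

Each phase begins in the initial state. By Lemma 2.4, $U_{k+1}\le U_k^+$ within a phase. Hence, on every sample path and for every initial segment of a phase,
$$\sum_k(U_k-U_k^+)\le22+1=23.\tag{21}$$

We first consider only the first $k_0$ updates, for a fixed $k_0$. By (3), (8), (10) and (11), the potentials are then bounded. The conditional inequalities of Lemmas 3.2 and 3.3 can therefore be summed by the tower rule.

**Termination.** Let $N_{\rm feas}$ count the feasibility updates among the first $k_0$. Lemmas 3.2 and 3.3 and inequality (21) give
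$$\frac{\mathbb EN_{\rm feas}}n-18\cdot\frac T3\le23\cdot\frac T3.$$
Let $k_0\to\infty$. The expected total number of updates is at most $15nT$, so the algorithm terminates almost surely.

**Regret.** Sum (4) over the blocks among the first $k_0$ updates. For each feasibility update, add $(3/\eta_k)(U_k-U_k^+)$ to the right side. Its conditional mean is nonnegative by Lemma 3.2.

In a phase with step size $\eta$, each $q$ is at most $(\bar y/\eta)^2\le1/(\Gamma\eta^2)$. By Step 5, the values of $q$ in that phase sum to at most $2/(\Gamma\eta^2)$. With (21), the contribution of the phase to the right side is, on every path, at most
$$\frac{69+33+10800}\eta\le\frac{11000}\eta.$$
Let $\eta_*$ be the step size of the last phase. Since the step size halves between phases, all phases together contribute at most $22000/\eta_*$.

If there is more than one phase, the second-to-last one accumulated at least $1/(4\Gamma\eta_*^2)$ in $\widehat Q$. In either case,
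$$\frac1{\eta_*}\le3600\,\Gamma+2\Big(\Gamma\sum_{\rm blocks}q\Big)^{1/2}.$$

The summed regret of the blocks is at most $T$ in absolute value, so we may let $k_0\to\infty$ by dominated convergence. Each point of $\mathcal Z$ has the form $(1-3/T)x^*+(3/T)x'$ with $x'\in\mathcal X$. Hence $f_t(\mathcal Z)\le f_t(x^*)+3/T$. The leftover time steps cost at most $2$. We obtain
$$\mathbb E\sum_{t=1}^T\big(f_t(x_t)-f_t(x^*)\big)\le5+22000\Big(3600\,\Gamma+2\,\mathbb E\Big(\Gamma\sum_{\rm blocks}q\Big)^{1/2}\Big).$$

The right side does not depend on $x^*$. Take the supremum over $x^*$, and then the expectation over $(F_t)$. By (5), $\mathbb E\sum q\le\frac32Q_{T,\xi}$. Jensen's inequality now gives
$$R_T=O\big(\Gamma+\sqrt{\Gamma Q_{T,\xi}}\big).$$
Restoring the scale $B$ and using (1) proves both theorems. ∎

**Proof of Remark 3.7.** Replace each test in Step 1 by $O(p_0^{-1}\log(nT))$ fresh samples of $X(u)$. Make a feasibility update if at least a fraction $3p_0/4$ of them fall outside $\mathcal X_1$. Call the test *wrong* if it orders an update when $p<p_0/2$, or orders none when $p>p_0$. By the Chernoff bound, each test is wrong with conditional probability at most $(nT)^{-2}$. In addition, stop after $15nT^2$ updates and query $0$ from then on.

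Lemmas 3.2 and 3.3 apply until the first wrong test or the cap, whichever comes first. The proof above therefore holds up to that stopping time. In particular, the expected number of updates before it is at most $15nT$.

A wrong test then occurs with probability at most $(15nT+1)(nT)^{-2}\le1/T$. By Markov's inequality, the cap is reached first with probability at most $1/T$. Each of these events costs at most $BT$, so the bound increases by at most $2B$. The number of updates and the work per update are polynomial in $d$, $T$ and $1/r$. ∎

## G Proof of Proposition 3.6

We use Theorem 1.2 of Rajaraman and Han (2026). It provides universal constants $c',C>0$ such that the following holds for $d\ge C$ and $T\ge Cd^{10/3}$. Suppose an algorithm on $\mathbb B$ observes $f(x_t)+\xi_t$, with independent noise $\xi_t\sim\mathcal N(0,1)$. Then its expected regret is at least $c'd^{4/3}\sqrt T$ for some convex 1-Lipschitz function $f$.

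Put $a=\sqrt{Q/(2(T-1))}\le B/2$ and $f_t=a(f+\xi_t)$. These objectives are convex and independent of the agent, and their oscillation is at most $2a\le B$. For every algorithm,
$$Q_T=2a^2(T-1)=Q.$$
Observing $f_t(x_t)$ is equivalent to observing $f(x_t)+\xi_t$, and the offsets $a\xi_t$ cancel in the regret. For a suitable $f$, we therefore have
$$R_T\ge ac'd^{4/3}\sqrt T\ge\frac{c'}{\sqrt2}\,d^{4/3}\sqrt Q.\qquad∎$$
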